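# A Sharp Success-Probability Threshold for Information Geometric Optimization with Isotropic Gaussian Distribution Under Finite Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We analyze the information geometric optimization (IGO) algorithm with isotropic Gaussian distributions, a ranking-based utility, finite samples and constant learning rates. The algorithm never counts successes, yet we show that its variance update obeys a success rule, with a critical probability $p^*$ that is an explicit function of the weights. On a class of functions that contains all norms, all smooth strongly convex functions and many nonconvex functions, the algorithm with small enough learning rates converges geometrically, almost surely and from every initial state, whenever the cones of descent directions have probability uniformly above $p^*$. The learning rates and the rate of convergence are bounded explicitly, and the ratio of the squared distance to the variance stays stable. The threshold is sharp: every smaller probability is attained by a norm, arbitrarily close to the Euclidean norm, on which the algorithm converges prematurely. Consequently, small learning rates cannot replace samples. Descent cones of probability $p$ require a sample size asymptotic to $e^{1-\gamma_E}/p\approx1.526/p$, where $\gamma_E$ is Euler's constant.

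**KEYWORDS:** Information Geometric Optimization, Finite Samples, Ranking-Based Utility, Success Rule, Premature Convergence, Theory

## 1 INTRODUCTION

Information geometric optimization (IGO) [14] turns a family of probability distributions into a black-box optimizer. At each iteration it draws $n$ candidates, weights them by rank, and moves the distribution along the resulting estimate of the natural gradient. For isotropic Gaussian distributions, this one principle gives the updates of both the mean $m$ and the variance $\beta$.

The principle does not say whether the variance remains commensurate with the distance to the optimum. If it does not, the search may freeze at a non-optimal point. Our aim is to determine how this depends on the objective, the weights, the sample size and the learning rates.

Most analyses of IGO use the exact natural gradient and assume a quadratic or twice differentiable objective [2, 11, 13]. Uchida, Shirakawa and Akimoto [19] studied finite samples on the sphere function, and later on convex quadratic functions [20]. From the expected single step with the utility $-f$, they concluded that the ratio $\|m\|^2/\beta$ has to be stable. They checked the long-term behavior by simulation and left the ranking-based utility open. They also found one sample per iteration to be optimal in their setting, and noted that this need not hold on other functions.

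Markov chain analysis treats closely related evolution strategies on continuously differentiable scaling-invariant functions [18], but it leaves the sign of the rate undetermined. Gissler [10] recently determined the sign on convex quadratic functions, for a related step-size rule, and deduced local convergence near smooth nondegenerate minima. For nonsmooth functions, there are asymptotic calculations on specific ridges [4], and there is a general theory for the elitist (1+1) evolution strategy [1, 12]. That theory compares the probability of improvement with the target of Rechenberg's one-fifth rule [16]. It relies on elitism and on a target that is written into the algorithm. IGO has neither.

In this paper we show that such a target is implicit in the natural gradient. Let $w_i$ be the weights, $N_{1:n}\le\dots\le N_{n:n}$ the standard normal order statistics, and $\Phi$ the normal distribution function. Define

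$$p^*=\Phi\Big(-\frac{c_2}{c_1}\Big),\qquad c_1=-\sum_{i=1}^n w_i\,\mathbb E[N_{i:n}],\qquad c_2=\sum_{i=1}^n w_i\,\mathbb E[N_{i:n}^2-1]. \tag{1}$$

For small enough constant learning rates, we prove the following.

- On any objective without plateaus, the algorithm cannot collapse at a point near which $f$ decreases along a cone of probability greater than $p^*$ (Theorem 3.3).
- If this cone condition holds uniformly and the sublevel sets are uniformly star-shaped, the algorithm converges geometrically with a stable ratio (Theorem 3.6).
- Neither statement holds with a smaller number in place of $p^*$ (Corollary 4.3).

These results determine the minimal sample size (Theorem 5.1). At a smooth non-critical point the descent directions form a half-space, and the condition $p^*<1/2$ reduces to the known condition $c_2>0$ that the variance grows on linear functions [2, 14, 18]. To our knowledge, neither the threshold (1) nor a global convergence theorem for this algorithm on nonsmooth functions has appeared before.

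Section 2 defines the algorithm. Section 3 proves convergence above the threshold, and Section 4 proves failure below it. Section 5 derives the minimal sample size. Section 6 discusses the scope of the results, and Section 7 concludes.

## 2 INFORMATION GEOMETRIC OPTIMIZATION

We minimize a Borel function $f:\mathbb R^d\to\mathbb R$. Throughout, every level set of $f$ has Lebesgue measure zero, so ties have probability zero. The weights satisfy $w_1\ge\dots\ge w_n\ge0$, $\sum_iw_i=1$ and $w_1>w_n$. Truncation selection gives weight $1/\mu$ to each of the best $\mu<n$ candidates.

Let $\sigma^t=\sqrt{\beta^t}$. At iteration $t$ we draw independent $z_1,\dots,z_n\sim\mathcal N(0,\mathrm I_d)$ and sort them as $z_{1:n},\dots,z_{n:n}$ in increasing order of $f(m^t+\sigma^tz_i)$. With $\xi(z)=\|z\|^2-d$, put

$$G=\sum_{i=1}^nw_iz_{i:n},\qquad S=\sum_{i=1}^nw_i\,\xi(z_{i:n}).$$

The natural gradient update is

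$$m^{t+1}=m^t+\eta_m\sigma^tG,\qquad \beta^{t+1}=\beta^t\Big(1+\frac{\eta_\beta}{d}S\Big), \tag{2}$$

with constants $\eta_m>0$ and $0<\eta_\beta\le1/2$. This is the update of [19] with a ranking-based utility. Since $S\ge-d$, we have $\beta^{t+1}\ge(1-\eta_\beta)\beta^t>0$. When studying one step, we drop $t$, mark updated quantities by a superscript $+$, and condition on the current state.

We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, $z$ for a vector with law $\gamma$, and $B(x,r)$ for a closed ball. Let $I(q)=\Phi'(\Phi^{-1}(q))$, so that $(\Phi^{-1})'=1/I$. Define

$$M=nw_1,\qquad K=6M\Big(1+\frac dn\Big),$$

$$\nu(q)=n(n-1)\sum_{i=1}^{n-1}(w_i-w_{i+1})\binom{n-2}{i-1}q^{i-1}(1-q)^{n-1-i}. \tag{3}$$

Then $\nu>0$ on $(0,1)$ and $\int_0^1\nu=n(w_1-w_n)\le M$. The next lemma expresses finite-sample selection as a mixture of exact truncations and bounds its noise.

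**Lemma 2.1.** *Let $F$ be the distribution function of $f(m+\sigma z)$, and let $A_q=\{z:F(f(m+\sigma z))\le q\}$. Then $\gamma(A_q)=q$ and*

$$\mathbb E[G]=\int_0^1\mathbb E[z\,1_{A_q}]\,\nu(q)\,dq,\qquad \mathbb E[S]=\int_0^1\mathbb E[\xi\,1_{A_q}]\,\nu(q)\,dq. \tag{4}$$

*Moreover, for every unit vector $v$,*

$$\mathbb E[S^2]\le2Md,\qquad \mathbb E[\langle v,G\rangle^2]\le M,\qquad \mathbb E[\|G\|^4]\le K^2. \tag{5}$$

**Proof.** Since $F$ is continuous, $U=F(f(m+\sigma z))$ is uniform on $[0,1]$. Given a candidate $z$, the number of better candidates is binomial with parameters $n-1$ and $U$. Hence $\mathbb E[\sum_iw_i\psi(z_{i:n})]=\mathbb E[W(U)\psi(z)]$ for integrable $\psi$, where

$$W(u)=n\sum_{i=1}^nw_i\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i}=W(1)+\int_u^1\nu(q)\,dq.$$

As $z$ and $\xi$ are centered, (4) follows.

Jensen's inequality gives $S^2\le w_1\sum_i\xi(z_i)^2$ and $\langle v,G\rangle^2\le w_1\sum_i\langle v,z_i\rangle^2$, which prove the first two bounds. Finally, $\|G\|^2\le w_1s^2$, where $s$ is the largest singular value of the matrix $(z_1,\dots,z_n)$. The tail bound $\Pr(s>\sqrt d+\sqrt n+r)\le e^{-r^2/2}$ [8] gives $\mathbb E[s^4]^{1/4}\le\sqrt d+\sqrt n+8^{1/4}\le\sqrt{6(d+n)}$. □

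Applying (4) to a linear function yields

$$c_1=\int_0^1I(q)\nu(q)\,dq>0,\qquad c_2=-\int_0^1\Phi^{-1}(q)I(q)\nu(q)\,dq, \tag{6}$$

and (5) yields $c_1^2\le M$. For truncation selection, $\nu$ is $n/\mu$ times the $\mathrm{Beta}(\mu,n-\mu)$ density. Thus $p^*\to q$ when $n\to\infty$ and $\mu/n\to q\in(0,1)$. Selecting the best fifth of a large sample gives the critical probability of the one-fifth rule.

## 3 CONVERGENCE ANALYSIS

By a *cone* we mean a nonempty open convex cone $T\ne\mathbb R^d$ with apex $0$. Its probability $\gamma(T)\le1/2$ is its normalized solid angle. We call $f$ *$p$-monotone on a ball $B$* if there is a cone $T$ with $\gamma(T)\ge p$ such that

$$f(y+v)\le f(y)\qquad\text{whenever } v\in T \text{ and } y,\,y+v\in B.$$

### 3.1 Natural Gradient of a Single Set

We use two classical results. Let $A,A',C$ be Borel sets with $\gamma(A),\gamma(A')\in(0,1)$, and let $0<\lambda<1$. Ehrhard's inequality [9], proved for Borel sets by Borell [6], states that

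$$\lambda A+(1-\lambda)A'\subset C\ \Longrightarrow\ \Phi^{-1}(\gamma(C))\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(A')). \tag{7}$$

The Gaussian isoperimetric inequality [5, 17] states that

$$A+B(0,r)\subset C\ \Longrightarrow\ \Phi^{-1}(\gamma(C))\ge\Phi^{-1}(\gamma(A))+r. \tag{8}$$

They are linked to the natural gradient by the identity

$$\frac{d}{ds}\Pr\big(sy+(1-s)z\in A\big)\Big|_{s=0}=\mathbb E\big[(\langle y,z\rangle-\xi)1_A\big], \tag{9}$$

which follows by differentiating the Gaussian density.

**Lemma 3.1.** *Let $A$ be a Borel set with $\gamma(A)=q\in(0,1)$.*

*(a) If $A+T\subset A$ for a cone $T$ with $\gamma(T)\ge p$, then*

$$\mathbb E[\xi1_A]\ge I(q)\big(\Phi^{-1}(p)-\Phi^{-1}(q)\big).$$

*(b) If $(1-s)A+sB(y,r)\subset A$ for all $s\in[0,1]$, then*

$$\mathbb E[(\langle y,z\rangle-\xi)1_A]\ge rI(q).$$

**Proof.** (a) Since $T$ is a cone, $\lambda A+(1-\lambda)T=\lambda(A+T)\subset\lambda A$. By (7),

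$$\Phi^{-1}(\gamma(\lambda A))-\Phi^{-1}(q)\ge(1-\lambda)\big(\Phi^{-1}(p)-\Phi^{-1}(q)\big).$$

By (9) with $y=0$, the derivative of $\gamma(\lambda A)$ at $\lambda=1$ is $-\mathbb E[\xi1_A]$. Divide by $1-\lambda$ and let $\lambda\uparrow1$.

(b) The set $\{z:sy+(1-s)z\in A\}$ contains $A+B(0,sr)$. By (8), its measure is at least $\Phi(\Phi^{-1}(q)+sr)$, with equality at $s=0$. Differentiate at $s=0$ and use (9). □

### 3.2 Success Rule of the Variance Update

Put

$$\Gamma=\Gamma(p)=c_1\big(\Phi^{-1}(p)-\Phi^{-1}(p^*)\big)=c_1\Phi^{-1}(p)+c_2.$$

If $f$ decreases along one cone of probability $p$ on all of $\mathbb R^d$, then (4), (6) and Lemma 3.1(a) give $\mathbb E[S]\ge\Gamma$. So the variance grows in expectation as soon as $p>p^*$, whatever the shapes of $f$ and of the cone. We need a local form of this fact.

**Lemma 3.2.** *Let $p^*<p\le1/2$. There is $C_0\ge2$, depending only on $p$ and on an upper bound for $M/\Gamma$, with the following property. If $f$ is $p$-monotone on $B(m,C_0\sqrt d\,\sigma)$ and $\eta_\beta\le\Gamma/(16M)$, then*

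$$\mathbb E\Big[\frac{\beta}{\beta^+}\Big]\le1-\varepsilon,\qquad\text{where }\ \varepsilon=\frac{\eta_\beta\Gamma}{4d}. \tag{10}$$

**Proof.** Let $T$ be the cone, $B=B(0,C_0\sqrt d)$ and $\omega=2/(C_0^2-1)$. Outside $B$ we have $\xi>(C_0^2-1)d\ge1$. Since $\mathbb E[\xi^2]=2d$, it follows that $\gamma(B^c)\le\mathbb E[|\xi|1_{B^c}]\le\omega$.

The set $\tilde A_q=(A_q\cap B)\cup((A_q\cap B)+T)$ is Borel because $T$ is open. It satisfies $\tilde A_q+T\subset\tilde A_q$, and by monotonicity it agrees with $A_q$ on $B$. The function $\psi(q)=I(q)(\Phi^{-1}(p)-\Phi^{-1}(q))$, extended by zero at $0$ and $1$, is uniformly continuous on $[0,1]$. Lemma 3.1(a) gives

$$\mathbb E[\xi1_{A_q}]\ge\psi(\gamma(\tilde A_q))-\omega,\qquad|\gamma(\tilde A_q)-q|\le\omega.$$

For large enough $C_0$, we therefore have $\mathbb E[\xi1_{A_q}]\ge\psi(q)-\Gamma/(2M)$ for every $q$. Since $\int\psi\nu=\Gamma$ and $\int\nu\le M$, (4) gives $\mathbb E[S]\ge\Gamma/2$.

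For $x\ge-1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. With (5),

$$\mathbb E[\beta/\beta^+]\le1-\frac{\eta_\beta\Gamma}{2d}+\frac{4M\eta_\beta^2}{d}\le1-\varepsilon.\qquad\square$$

The first consequence needs no global assumption on $f$ and no restriction on $\eta_m$.

**Theorem 3.3.** *Let $p^*<p\le1/2$ and $\eta_\beta\le\Gamma/(16M)$. Let $\Omega_p$ be the set of points $x$ such that $f$ is $p$-monotone on $B(x,r)$ for some $r>0$. From every initial state, the probability that $(m^t,\beta^t)$ converges to a point of $\Omega_p\times\{0\}$ is zero.*

**Proof.** Cover $\Omega_p$ by the interiors of countably many balls $B(x_j,r_j)$ such that $f$ is $p$-monotone on $B(x_j,2r_j)$. Convergence to a point of $\Omega_p\times\{0\}$ forces the state to remain, for some $j$ and from some time $t_0$ on, in the region

$$m\in B(x_j,r_j),\qquad C_0\sqrt d\,\sigma\le r_j.$$

Let $E_t$ be the event that it is in this region at times $t_0,\dots,t$. Given the state at $t_0$, (10) implies $\mathbb E[1_{E_t}/\beta^t]\le(1-\varepsilon)^{t-t_0}/\beta^{t_0}$. Since $1/\beta$ is bounded away from zero in the region, $\Pr(E_t)\to0$. Take the union over $j$ and $t_0$. □

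### 3.3 Geometric Convergence and Stability of the Ratio

By translation invariance, we place the optimum at the origin. We make two assumptions.

**(A)** There is $\kappa\ge1$ such that $f((1-s)x'+sy)\le\max\{f(x),f(x')\}$ for all $x,x'\in\mathbb R^d$, $s\in[0,1]$ and $\|y\|\le\|x\|/\kappa$.

**(B)** There are $p\in(0,1/2]$ and $\delta\in(0,1]$ such that $f$ is $p$-monotone on $B(x,\delta\|x\|)$ for every $x\ne0$.

Assumption (A) says that a sublevel set reaching distance $r$ from the origin is star-shaped about every point of $B(0,r/\kappa)$. For quasiconvex $f$, it only requires $f(y)\le f(x)$ whenever $\kappa\|y\|\le\|x\|$. We write $p(f)$ for the supremum of the values $p$ for which (B) holds with some $\delta$. Both assumptions are invariant under strictly increasing transformations of $f$.

**Proposition 3.4.** *(a) If $f$ is $\alpha$-strongly convex with $L$-Lipschitz gradient, then (A) holds with $\kappa=\sqrt{L/\alpha}$. For every $p<1/2$, (B) holds with $\delta=(1/2-p)/(\kappa^2\sqrt d)$.*

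*(b) If $f$ is $L$-Lipschitz, positively homogeneous of degree one, and $f(x)\ge\alpha\|x\|$ with $\alpha>0$, then (A) holds with $\kappa=L/\alpha$ and*

$$p(f)\ge\inf_{x\ne0}\gamma(\{v:f^\circ(x;v)<0\}),$$

*where $f^\circ$ is Clarke's directional derivative. For a norm, equality holds and*

$$p(f)=\inf_{x\ne0}\ \lim_{\sigma\downarrow0}\ \Pr\big(f(x+\sigma z)<f(x)\big).$$

**Proof.** (a) Assumption (A) follows from convexity and $\alpha\|x\|^2/2\le f(x)-f(0)\le L\|x\|^2/2$. On $B(x,\delta\|x\|)$, the gradient differs from $g=\nabla f(x)$ by at most $\zeta\|g\|$, where $\zeta=\kappa^2\delta\le1/2$. So $f$ decreases there along the cone $\{v:\langle g,v\rangle<-\zeta\|g\|\|v\|\}$. Conditioning on the components of $z$ orthogonal to $g$ shows that this cone has probability at least $1/2-\zeta\sqrt d/\sqrt{2\pi(1-\zeta^2)}\ge p$.

(b) Assumption (A) follows from $f((1-s)x'+sy)\le(1-s)f(x')+sL\|y\|$. For a unit vector $x$, the sets $\{v:f^\circ(x;v)<-\zeta\|v\|\}$ are open and convex, and increase to $\{v:f^\circ(x;v)<0\}$ as $\zeta\downarrow0$. By upper semicontinuity of the Clarke subdifferential and the mean value theorem [7], $f$ decreases along each of them on some ball around $x$. Compactness of the unit sphere and homogeneity give a common $\delta$.

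For a norm, $f^\circ$ is the usual directional derivative. Every cone of monotonicity at $x$ then lies in $\{v:f^\circ(x;v)\le0\}$, the closure of the convex set $\{v:f^\circ(x;v)<0\}$. The last formula follows from convexity and monotone convergence. □

Thus, for a norm, $p(f)$ is the worst-case success probability of a small step. The next lemma shows that, under (A), the two components of the natural gradient jointly point toward the optimal parameter. Let

$$c_3=\frac12\int_0^1qI(q)\nu(q)\,dq\in(0,\sqrt M].$$

**Lemma 3.5.** *Under (A), in every state,*

$$\langle m,\mathbb E[G]\rangle+\sigma\,\mathbb E[S]\le-\frac{c_3}{\kappa}\sqrt J,\qquad\text{where } J=\|m\|^2+d\beta. \tag{11}$$

**Proof.** For $\lambda>0$, using $e^{-x}\le(1+x)^{-1}$,

$$\mathbb E\big[e^{-\lambda\|m+\sigma z\|^2}\big]=(1+2\lambda\beta)^{-d/2}\exp\Big(-\frac{\lambda\|m\|^2}{1+2\lambda\beta}\Big)\le(1+2\lambda J)^{-1/2}.$$

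Markov's inequality with $\lambda=2/(q^2J)$ gives $\Pr(\|m+\sigma z\|\le q\sqrt J/2)\le q\sqrt e/2<q$. Hence $m+\sigma A_q$ contains a point of norm greater than $q\sqrt J/2$.

By (A), the set $A_q$ therefore satisfies the hypothesis of Lemma 3.1(b) with $y=-m/\sigma$ and $r=q\sqrt J/(2\kappa\sigma)$. This gives

$$\mathbb E[(\langle m,z\rangle+\sigma\xi)1_{A_q}]\le-\frac{qI(q)}{2\kappa}\sqrt J.$$

Integrate against $\nu$. □

We can now prove the main convergence result.

**Theorem 3.6.** *Assume (A) and (B) with $p>p^*$, and let*

$$\eta_\beta\le\frac{\Gamma}{150M},\qquad \eta_m\le\min\Big\{\frac{\Gamma}{150M},\ \frac{c_3\sqrt d}{\kappa K}\Big\}. \tag{12}$$

*From every initial state, almost surely,*

$$\limsup_{t\to\infty}\frac1t\ln\big(\|m^t\|^2+\beta^t\big)\le-\rho,\qquad \rho=\frac{c_3\,\delta\,\min\{\eta_m,\eta_\beta/2\}}{5C_0\,\kappa\sqrt d}. \tag{13}$$

*The ratio $r_t=\|m^t\|^2/\beta^t$ is stable in the sense that*

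$$\sup_{t\ge1}\mathbb E\big[r_t^{1/2}+r_t^{-1/4}\big]<\infty, \tag{14}$$

*and $|\ln r_t|=O(\ln t)$ almost surely. In particular, $\|m^t\|^2$ and $\beta^t$ decrease at the same geometric rate.*

**Proof.** Let

$$a=\frac{2d\eta_m}{\eta_\beta},\qquad D=\|m\|^2+a\beta,\qquad R=\frac D\beta,\qquad \bar R=\frac{C_0^2d}{\delta^2}+a,$$

and put $X_1=D^+/D-1$, $X_2=\beta/\beta^+-1$ and $X=X_1+X_2$.

*Step 1: first moments.* The choice of $a$ gives

$$D^+-D=2\eta_m\sigma\big(\langle m,G\rangle+\sigma S\big)+\eta_m^2\beta\|G\|^2. \tag{15}$$

By (12), $\eta_m\sigma K\le c_3\sqrt J/\kappa$. Together with (5) and (11), this gives

$$\mathbb E[X_1]\le-\frac{\eta_mc_3\sigma\sqrt J}{\kappa D}<0\quad\text{in every state.}$$

Let $\theta=\min\{1,d/a\}$. Then $J\ge\theta D$ and $\bar R\le2C_0^2d/(\theta\delta^2)$. Since $\eta_m\theta=\min\{\eta_m,\eta_\beta/2\}$ and $\sqrt{2e}<5/2$,

$$\mathbb E[X_1]\le-\frac{\eta_mc_3}{\kappa}\sqrt{\frac\theta R}\le-2\rho\qquad\text{if } R\le e\bar R. \tag{16}$$

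If $R\ge\bar R$, then $C_0\sqrt d\,\sigma\le\delta\|m\|$. So (B) and Lemma 3.2 give

$$\mathbb E[X_2]\le-\varepsilon\qquad\text{if } R\ge\bar R. \tag{17}$$

*Step 2: second moments.* Write $m=\|m\|v$ with $\|v\|=1$. From (15), $2\sqrt a\,\sigma\|m\|\le D$ and $a\beta\le D$, we get

$$|X_1|\le\frac{\eta_m}{\sqrt a}|\langle v,G\rangle|+\frac{\eta_\beta}{d}|S|+\frac{\eta_m\eta_\beta}{2d}\|G\|^2,\qquad|X_2|\le\frac{2\eta_\beta}{d}|S|.$$

Every moment of $X_1$ and $X_2$ is thus bounded uniformly in the state. By (5) and $(\eta_mK)^2\le Md$,

$$\mathbb E[X_1^2]\le\frac{3M\eta_\beta}{d}\Big(\frac{\eta_m}2+3\eta_\beta\Big),\qquad\mathbb E[X_2^2]\le\frac{8M\eta_\beta^2}{d}.$$

Hence, by (12),

$$\mathbb E[X^2]\le\frac{M\eta_\beta}{d}(3\eta_m+34\eta_\beta)\le\varepsilon. \tag{18}$$

*Step 3: convergence.* As in the drift analysis of [1], we add to the logarithmic distance a penalty for a variance that is too small. Let $h(x)=\int_{-\infty}^x\min\{1,\max\{0,s\}\}\,ds$, and set

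$$Q=\ln(R/\bar R),\qquad V=\ln D+\frac{2\rho}{\varepsilon}h(Q).$$

We have $\ln(D^+/D)\le X_1$ and $Q^+\le Q+X$. Since $h$ is nondecreasing and $h'$ is 1-Lipschitz,

$$V^+-V\le Z:=X_1+\frac{2\rho}{\varepsilon}\Big(h'(Q)X+\frac{X^2}2\Big).$$

Now $h'(Q)=0$ for $Q\le0$ and $h'(Q)=1$ for $Q\ge1$. So (16)–(18) give

$$\mathbb E[Z]\le-2\rho\,1_{\{Q\le1\}}-2\rho\,1_{\{Q>1\}}+\rho=-\rho.$$

The conditional variance of $Z$ is uniformly bounded. The strong law for martingales yields $\limsup_tV^t/t\le-\rho$. Since $V\ge\ln D$, (13) follows.

*Step 4: the ratio.* By the Cauchy–Schwarz inequality and $\mathbb E[X_1]\le0$,

$$\mathbb E\big[\sqrt{R^+/R}\big]\le\mathbb E[\beta/\beta^+]^{1/2}.$$

The right-hand side is at most $1-\varepsilon/2$ if $R\ge\bar R$, and is always at most $\sqrt2$. Thus $\mathbb E[\sqrt{R^+}]\le(1-\varepsilon/2)\sqrt R+\sqrt{2\bar R}$, which bounds $\mathbb E[r_t^{1/2}]$ uniformly in $t$.

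The first coordinate of $G$ always equals one of $n!$ variables with law $\mathcal N(0,\sum_iw_i^2)$. Its density is therefore bounded uniformly in the state, and so is $\mathbb E[(\sigma/\|m^+\|)^{2/3}]$. Hölder's inequality gives

$$\mathbb E\big[(\beta^+/\|m^+\|^2)^{1/4}\big]\le\mathbb E[\beta^+/\beta]^{1/4}\ \mathbb E\big[(\sigma/\|m^+\|)^{2/3}\big]^{3/4},$$

which completes (14). Finally, (14) implies $\Pr(|\ln r_t|>8\ln t)=O(t^{-2})$, and the Borel–Cantelli lemma applies. □

Consider truncation selection with a fixed fraction below $p$. As $n$ grows, $M$, $\Gamma$, $c_3$ and $C_0$ stay of constant order. For $n\le d$, the largest learning rates allowed by (12) then give

$$\rho\asymp\min\Big\{\frac{n\delta}{\kappa^2d},\ \frac{\delta}{\kappa\sqrt d}\Big\}.$$

On the sphere function this is $\min\{n/d^{3/2},1/d\}$, compared with the single-step rate of order $n/d^2$ in [19]. Moreover, the stable ratio in [19] has a bounded region of attraction, whereas Theorem 3.6 holds for every initial ratio.

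## 4 SHARPNESS OF THE THRESHOLD

In this section we add a ridge to the Euclidean norm. Fix $1\le k<d$ and $b>0$, let $\ell=\sqrt{1+b^2}$, and write $x=(x_\parallel,x_\perp)\in\mathbb R^{d-k}\times\mathbb R^k$. Define the norm

$$f_{k,b}(x)=\max_{\|v\|\le1,\ \|v_\parallel\|\le1/\ell}\langle v,x\rangle=\begin{cases}(\|x_\parallel\|+b\|x_\perp\|)/\ell&\text{if }\|x_\perp\|\le b\|x_\parallel\|,\\ \|x\|&\text{otherwise.}\end{cases}$$

It satisfies $\|x\|/\ell\le f_{k,b}(x)\le\|x\|$, so (A) holds with $\kappa=\ell$. Where $x_\perp\ne0$, the maximizer is unique and $f_{k,b}$ is continuously differentiable. Let $N$ denote the first coordinate of $z_\parallel$. Proposition 3.4(b), applied at the points with $x_\perp=0$, gives

$$p(f_{k,b})=\pi_{k,b}:=\Pr(N+b\|z_\perp\|<0)\le\tfrac12\mathbb E\big[e^{-b^2\|z_\perp\|^2/2}\big]=\tfrac12\ell^{-k}. \tag{19}$$

With $\Delta_q=\Phi^{-1}(q)-\Phi^{-1}(\pi_{k,b})$, put

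$$\Lambda=\int_0^1\min\{\Delta_q/\ell,\ \ell\Delta_q\}\,I(q)\nu(q)\,dq. \tag{20}$$

Near the ridge, the candidates are ranked almost as by

$$Y(z)=N+b\|u+z_\perp\|,\qquad u=m_\perp/\sigma.$$

We first study this ranking.

**Lemma 4.1.** *Suppose the candidates are ranked by $Y$. There is a constant $C$ such that, for all $u\in\mathbb R^k$,*

$$-\langle u,\mathbb E[G_\perp]\rangle-\mathbb E[S]\ge\max\Big\{\Lambda,\ \frac{c_1b}{\ell}\|u\|-C\Big\},\qquad\mathbb E[\|G_\perp\|^2]\le M(b^2+kw_1).$$

**Proof.** The distribution function $F_u$ of $Y$ is smooth and strictly increasing. Let $\tau=\tau_q(u)$ be its $q$-quantile, so that $A_q=\{Y\le\tau\}$. For $y=(0,-u)$ we have $Y(sy+(1-s)z)=(1-s)Y(z)$. Hence (9) gives

$$-\mathbb E[(\langle u,z_\perp\rangle+\xi)1_{A_q}]=\tau F_u'(\tau).$$

Since $Y$ is $\ell$-Lipschitz, (8) gives $F_u'(\tau)\ge I(q)/\ell$. Also $F_u'(\tau)=-\mathbb E[N1_{A_q}]\le I(q)$, because a half-space maximizes this quantity among sets of measure $q$. With the increasing function $\chi(\tau)=\min\{\tau,\tau/\ell\}$, (4) yields

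$$-\langle u,\mathbb E[G_\perp]\rangle-\mathbb E[S]\ge\int_0^1\chi(\tau_q(u))\,I(q)\nu(q)\,dq.$$

A ball has the largest Gaussian measure when it is centered [3], so $\tau_q(u)\ge\tau_q(0)$. The function $\Phi^{-1}\circ F_0$ has slope in $[1/\ell,1]$ and equals $\Phi^{-1}(\pi_{k,b})$ at zero. Thus $\tau_q(0)\ge\min\{\Delta_q,\ell\Delta_q\}$, and the integral is at least $\Lambda$.

For $u\ne0$ we also have $Y\ge b\|u\|+N+b\langle u/\|u\|,z_\perp\rangle$, so $\tau_q(u)\ge b\|u\|+\ell\Phi^{-1}(q)$. Therefore $\chi(\tau_q(u))\ge b\|u\|/\ell-\ell|\Phi^{-1}(q)|$, which gives the other lower bound.

For the last claim, let $v=(u+z_\perp)/\|u+z_\perp\|$. For smooth compactly supported $\psi$, Gaussian integration by parts gives

$$\mathbb E[z_\perp\psi(Y)]=b\,\mathbb E[v\psi'(Y)]=b\,\mathbb E[Nv\,\psi(Y)].$$

So $\mathbb E[z_\perp\mid Y]=b\,\mathbb E[Nv\mid Y]$, and this vector has second moment at most $b^2$. Given their $Y$-values, the candidates are independent and their weights are fixed. Splitting $G_\perp$ into its conditional mean and its fluctuation gives $\mathbb E[\|G_\perp\|^2]\le nw_1b^2+nw_1^2k$. □

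We say that the algorithm *converges prematurely* if $\beta^t\to0$ and $m^t$ tends to a nonzero point.

**Theorem 4.2.** *Let $f=f_{k,b}$ and suppose that*

$$\eta_mM(b^2+kw_1)<2\Lambda. \tag{21}$$

*From every initial state, the algorithm converges prematurely with positive probability. If also $\eta_\beta<c_2/(16M)$, it does so almost surely.*

**Proof.** In this proof, constants may depend on everything except the state. The dynamics are invariant under a common scaling of $m$ and $\sigma$. Let $a=2d\eta_m/\eta_\beta$ and $H=(\|m_\perp\|^2+a\beta)^{1/2}$.

*Step 1: drift near the ridge.* As in (15),

$$\mathbb E[(H^+)^2]-H^2=-\eta_m\beta\,\Theta,\qquad\Theta=-2\langle u,\mathbb E[G_\perp]\rangle-2\mathbb E[S]-\eta_m\mathbb E[\|G_\perp\|^2].$$

Under the ranking by $Y$, Lemma 4.1 and (21) give $\Theta\ge2c(1+\|u\|)$ for some $c>0$.

Consider the region $\mathcal R=\{\max(\|m_\perp\|,\sigma)\le\zeta\|m_\parallel\|\}$, and rotate $m_\parallel$ onto the positive first axis. As $\zeta\to0$, all candidates satisfy $\|x_\perp\|\le b\|x_\parallel\|$ with probability tending to one, uniformly on $\mathcal R$. For such a candidate,

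$$0\le\frac{\ell f(m+\sigma z)-\|m_\parallel\|}{\sigma}-Y(z)\le\frac{\zeta\|z\|^2}2.$$

The differences $Y(z_i)-Y(z_j)$, $i\ne j$, have densities bounded by one. So the rankings by $f$ and by $Y$ agree with probability tending to one, uniformly on $\mathcal R$. By (5) and the Cauchy–Schwarz inequality, the two values of $\Theta$ differ by $o(1)(1+\|u\|)$.

Fix $\zeta$ so that the true ranking has $\Theta\ge c(1+\|u\|)$ on $\mathcal R$. Since $H\le\max\{1,\sqrt a\}\,\sigma(1+\|u\|)$, concavity of the square root gives

$$\mathbb E[H^+]\le H-c'\sigma\quad\text{on }\mathcal R$$

for some $c'>0$.

*Step 2: a trap.* Let $c''=c'/(1+\eta_m\sqrt K)$. The process

$$H^t+c''\sum_{j<t}\big(\sigma^j+\|m^{j+1}-m^j\|\big),$$

stopped on leaving $\mathcal R$, is a nonnegative supermartingale. Start in $\mathcal T=\{H\le\zeta'\|m\|\}$, scaled so that $\|m^0\|=1$. By the maximal inequality, the process never exceeds $2\zeta'$ with probability at least $1/2$. On this event, up to and including the exit time,

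$$\|m^t-m^0\|\le2\zeta'/c'',\qquad\|m^t_\perp\|\le2\zeta',\qquad\sigma^t\le2\zeta'/\sqrt a.$$

Fix $\zeta'$ so small that these bounds imply $\|m^t\|\ge1/2$ and membership in $\mathcal R$. Then there is no exit, $\sum_t\sigma^t<\infty$, and the path of the mean has finite length. So premature convergence has probability at least $1/2$ from $\mathcal T$.

*Step 3: reaching the trap.* For $s>0$ let $\mathcal L_s=\{\sigma\ge s\|m\|\}$. Start in $\mathcal L_s$, scaled so that $\sigma=1$. Let $v$ be a unit vector with $v_\perp=0$, and let $\zeta''\le1/2$. Suppose that all $z_i$ lie within $\zeta''$ of $(v-m)/\eta_m$ in the first iteration, and within $\zeta''$ of zero in the next $j$ iterations.

After the first iteration, $\beta$ is at most a constant $C_s$. At the end,

$$\beta\le C_s(1-3\eta_\beta/4)^j,\qquad\|m-v\|\le\eta_m\zeta''\big(1+j\sqrt{C_s}\big).$$

Choosing $j$ large and then $\zeta''$ small puts the state in $\mathcal T$. The probability of this event has a positive lower bound on $\mathcal L_s$. Every state lies in some $\mathcal L_s$, which proves the first claim.

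*Step 4: probability one.* Since $\Gamma(1/2)=c_2$, we can choose $p'\in(p^*,1/2)$ with $\eta_\beta\le\Gamma(p')/(16M)$. For small $s$, every state outside $\mathcal T\cup\mathcal L_s$ has $\|m_\perp\|\ge\zeta'\|m\|/2$. At such points $f$ is continuously differentiable with nonzero gradient. By compactness and homogeneity, it is $p'$-monotone on $B(m,\delta\|m\|)$ for a $\delta>0$ independent of $m$ and $s$.

If $s\le\delta/(C_0\sqrt d)$, Lemma 3.2 and the Cauchy–Schwarz inequality give

$$\mathbb E\Big[\frac{\|m^+\|}{\sigma^+}\Big]\le\big(1+\eta_ms\sqrt K\big)\sqrt{1-\varepsilon}\ \frac{\|m\|}{\sigma}$$

outside $\mathcal T\cup\mathcal L_s$. The factor is below one for small $s$, while $\|m\|/\sigma>1/s$ there. Hence $\mathcal T\cup\mathcal L_s$ is reached almost surely. By Steps 2 and 3, the probability of premature convergence has a positive lower bound over all states. The Markov property and Lévy's zero–one law show that it equals one. □

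**Corollary 4.3.** *(a) Let $0<p<p^*<1/2$ and $\kappa>1$. There are $d_0$ and $\bar\eta>0$ with the following property. In every dimension $d\ge d_0$ there is a norm $f$ with $p(f)=p$ and $\|x\|/\kappa\le f(x)\le\|x\|$, on which the algorithm converges prematurely almost surely, for all $\eta_m,\eta_\beta\le\bar\eta$ and all initial states.*

*(b) Consider truncation selection with $\mu/n\to q\in(0,1)$. Let $0<p<\min\{q,1/2\}$, and fix any $\eta_m>0$ and $\eta_\beta\in(0,1/2]$. There is a norm with $p(f)=p$ on which premature convergence has positive probability for all large $n$.*

**Proof.** For each $k$, the probability $\pi_{k,b}$ decreases continuously from $1/2$ to $0$ as $b$ grows. Choose $b$ with $\pi_{k,b}=p$. By (19), $\ell^k\le1/(2p)$. As $k\to\infty$ we thus have $\ell\to1$, $b\to0$ and, by (6), $\Lambda\to-\Gamma(p)$.

In (a) this limit is positive. Fix $k$ with $\Lambda>0$ and $\ell\le\kappa$. The conditions of Theorem 4.2 do not involve $d$, and they hold for small learning rates.

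In (b), as $n\to\infty$ with $k$ fixed, (21) becomes $\eta_mb^2<2I(q)\Delta_q/\ell$. This holds for large $k$. □

## 5 MINIMAL SAMPLE SIZE

We say that the weights *solve* $f$ if, for all sufficiently small $\eta_m$ and $\eta_\beta$, the mean converges to the optimum almost surely from every initial state. For a class $\mathcal C$ of functions, let $n_{\min}(\mathcal C)$ be the least $n$ such that each $f\in\mathcal C$ is solved by some weights of length $n$. The weights may depend on $f$.

Let $p_n$ be the value of $p^*$ when only the best candidate is selected. By symmetry,

$$p_n=\Phi\Big(-\frac{\mathbb E[N_{n:n}^2]-1}{\mathbb E[N_{n:n}]}\Big).$$

The standard moments of normal order statistics give the following values.

| $n$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $p_n$ | 0.5 | 0.372 | 0.246 | 0.133 | 0.0145 |

**Theorem 5.1.** *(a) For $0<p<1/2$, let $\mathcal C_p$ consist of the functions, in any dimension, that satisfy (A) and $p(f)\ge p$. Then $n_{\min}(\mathcal C_p)\le n$ if $p_n<p$, and $n_{\min}(\mathcal C_p)>n$ if $p_n>p$. Moreover,*

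$$\lim_{p\to0}p\;n_{\min}(\mathcal C_p)=\lim_{n\to\infty}np_n=e^{1-\gamma_E}.$$

*(b) For $d\ge2$ and $\kappa>1$, let $\mathcal C_{d,\kappa}$ consist of the functions on $\mathbb R^d$ that satisfy (A) with this $\kappa$. Let $\bar p$ be the probability of a circular cone of half-angle $\arcsin(1/\kappa)$. For an absolute constant $C$,*

$$\frac23\kappa^{d-2}\le\frac1{3\kappa\bar p}<n_{\min}(\mathcal C_{d,\kappa})\le\frac C{\bar p}.$$

*The lower bounds in both parts already hold for norms.*

**Proof.** Selecting the best of $n$ corresponds to $\nu_n(q)=n(n-1)(1-q)^{n-2}$. By (3), for any weights of length at most $n$, the quotient $\nu/\nu_n$ is positive and nondecreasing. The integrand in (20) changes sign only at $q=\pi_{k,b}$, from negative to positive. Writing $\Lambda_n$ for the value of (20) under $\nu_n$, we obtain

$$\Lambda\ge\frac{\nu(\pi_{k,b})}{\nu_n(\pi_{k,b})}\,\Lambda_n.$$

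By Theorem 4.2, if $\Lambda_n>0$, then no weights of length at most $n$ solve $f_{k,b}$.

(a) If $p_n<p$, apply Theorem 3.6. If $p_n>p$, the proof of Corollary 4.3 gives $k$ and $b$ with $\pi_{k,b}=p$ and $\Lambda_n>0$.

For the limit, let $a_n=\Phi^{-1}(1-1/n)$. Then $n\Phi(-a_n-x/a_n)\to e^{-x}$ locally uniformly in $x$. The variable $a_n(N_{n:n}-a_n)$ converges, with its first two moments, to the Gumbel law [15], whose mean is $\gamma_E$. Hence

$$\frac{\mathbb E[N_{n:n}^2]-1}{\mathbb E[N_{n:n}]}=\mathbb E[N_{n:n}]+\frac{\mathrm{Var}[N_{n:n}]-1}{\mathbb E[N_{n:n}]}=a_n+\frac{\gamma_E-1+o(1)}{a_n}.$$

So $np_n\to e^{1-\gamma_E}$, and the other limit follows from the two bounds on $n_{\min}$.

(b) Take $k=d-1$ and $\ell=\kappa$. Then $\pi_{k,b}=\bar p$, and (19) gives the first inequality. Since $I$ increases on $(0,1/2]$,

$$I(q)\Delta_q=\int_{\bar p}^q\frac{I(q)}{I(s)}\,ds\ge q-\bar p\qquad\text{for } q\le1/2.$$

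Suppose $2\le n\le1/(3\kappa\bar p)$. Then $1/n-\bar p\ge2\kappa\bar p$. Using $1/e\le(1-q)^{n-2}\le1$ on $[0,1/n]$ and discarding $q>1/n$, we get

$$\frac{\Lambda_n}{n(n-1)}\ge\frac{(1/n-\bar p)^2}{2e\kappa}-\frac{\kappa\bar p^2}2>0.$$

This proves the lower bound.

For the upper bound, it suffices by (a) to show that (A) implies $p(f)\ge\bar p$. Given $\kappa'>\kappa$, choose $\delta$ with

$$1/\kappa'+\delta\le(1-\delta)/\kappa,\qquad2\delta\le(1-\delta)(1-1/\kappa).$$

Let $T$ be the circular cone with axis $-x$ and half-angle $\arcsin(1/\kappa')$. Let $v\in T$ and $y,y+v\in B(x,\delta\|x\|)$. The ray from $y$ in direction $v$ contains a point $y'$ with $\|y'\|\le(1/\kappa'+\delta)\|x\|\le\|y\|/\kappa$. Also $\|y'-y\|\ge2\delta\|x\|\ge\|v\|$. So $y+v$ lies between $y$ and $y'$, and (A) gives $f(y+v)\le f(y)$. Let $\kappa'\downarrow\kappa$. □

## 6 FURTHER DISCUSSION

We first compare the two utilities. With the utility $-f$, the expected update does not depend on $n$. A smaller sample can then be offset by a smaller learning rate, which explains the optimal sample size of one in [19]. With ranks, $n$ enters the expected update through $\nu$, and so it decides which functions can be solved. Three samples solve every smooth strongly convex function in every dimension, since $p_3<1/2$. A norm within a factor two of the Euclidean norm can require more than $2^{d-1}/3$ samples.

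We next state the limits of the results. The threshold is sharp over the class of functions with a given $p(f)$. A particular function below the threshold may still be solved, and the case $p(f)=p^*$ is not decided. For fixed $n$, failure is proved under (21). A larger $\eta_m$ may shake the mean off the ridge, although Corollary 4.3(b) shows that no fixed $\eta_m$ suffices as the sample grows. Theorem 4.2 gives no useful bound on the time needed to reach the trap from far away. Finally, we do not claim that the constants in (12) or the rate in (13) are optimal.

## 7 CONCLUSION

We have shown that the variance update of the isotropic IGO algorithm under finite samples acts as a success rule with critical probability $\Phi(-c_2/c_1)$. Above this value, we proved global geometric convergence and stability of the ratio $\|m^t\|^2/\beta^t$ without assuming smoothness, convexity or scaling invariance. Below it, we proved almost sure premature convergence on nearly Euclidean norms. Together, the two results determine the sample size that the algorithm needs. The exact threshold for a fixed sample size and a large mean learning rate remains open, as does its counterpart under full covariance adaptation.
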